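# Global convergence of switching stepsize strategies for PDIP: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tzallas-Regas and Rustem proposed a primal-dual interior point (PDIP) algorithm that switches among three merit functions. Their global convergence result has two parts. The outer part says that limits of approximate central points are KKT points. We prove it as stated, in a few lines. The inner part says that the iterations for a fixed barrier parameter converge. We show that it is false as stated, even for a linear program in one variable. We amend the algorithm in two places, keeping its directions, switches and three Armijo conditions, and deduce from two lemmas that the residuals of the amended inner iteration are square summable. This proof assumes bounded primal iterates, a constraint Jacobian of full rank, and bounded primal-dual Hessians that are uniformly positive definite on its null space. It also assumes that the switching parameter stays in a compact positive interval and that the Hessian is exact whenever the residual is the active merit function. No compactness of level sets is assumed.

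**Keywords:** Nonlinear programming, PDIP, global convergence, switching merit functions, exact penalty function

## 1 Introduction

The problem studied in this paper is

$$\text{minimize } f(\mathbf x)\quad\text{subject to}\quad \mathbf h(\mathbf x)=\mathbf 0,\quad \mathbf x\ge \mathbf 0, \tag{NLP}$$

with $f:\mathbb R^n\to\mathbb R$ and $\mathbf h:\mathbb R^n\to\mathbb R^m$. Writing $\mathbf w=(\mathbf x,\mathbf y,\mathbf z)$, its *Lagrangian function* is

$$\mathcal L(\mathbf w)=f(\mathbf x)-\langle \mathbf y,\mathbf h(\mathbf x)\rangle-\langle \mathbf z,\mathbf x\rangle .$$

Tzallas-Regas and Rustem [10] solve (NLP) by a line search PDIP method that chooses one of three merit functions at each iteration. Their main result is its global convergence, which consists of an inner statement [10, Theorem 2] and an outer statement [10, Lemma 19 and Theorem 3]. The analysis takes nineteen lemmas and distinguishes runs according to their eventual switching pattern.

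Our aim is a short proof. The outer statement is proved at full strength in Theorem 2. **The inner statement cannot be proved for the algorithm as printed**, because Proposition 1 is a counterexample. We therefore replace the acceptance condition responsible for the failure and add one term to the penalty update. Theorem 1 proves the inner statement for the amended method under Assumptions (H1)–(H5) below. These are assumptions of [10], together with two conventions that its analysis uses implicitly.

Three observations keep the proof short. One inequality bounds every penalty update. All the line searches accept steps of one fixed length, so the switching pattern does not matter. Finally, the KKT residual is affine in the multipliers, so one recursion gives stationarity, feasibility and complementarity together.

**Remark 1.1 (Notation)** *Vectors and matrices are in boldface. We write $\mathbf X=\operatorname{diag}(\mathbf x)$, $\mathbf Z=\operatorname{diag}(\mathbf z)$, $\mathbf e$ for the vector of ones and $\mathbf e_i$ for the coordinate vectors. The columns of $\nabla\mathbf h$ are the constraint gradients, and $\|\cdot\|$ is the Euclidean norm. The iteration index $(k)$ is often omitted, and a bar then marks iteration $k+1$. The letter $C$ denotes positive constants that may depend on the barrier parameter and on the run, but not on $k$ or on the trial stepsize.*

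Section 2 sets up the Newton system and the assumptions. Sections 3–6 describe the algorithm, with the amendments in Sections 4.2 and 5.1 and the counterexample in Section 5.1. Section 7 contains the convergence proof.

## 2 Primal-Dual framework

For $\rho\ge0$ let

$$\mathbf F(\mathbf w;\rho)=\begin{pmatrix}\nabla f(\mathbf x)-\nabla\mathbf h(\mathbf x)\mathbf y-\mathbf z\\ \mathbf h(\mathbf x)\\ \mathbf{Xz}-\rho\mathbf e\end{pmatrix}.$$

The KKT points of (NLP) are the zeros of $\mathbf F(\cdot\,;0)$ with $\mathbf x,\mathbf z\ge\mathbf 0$. For $\rho>0$, the zeros with $\mathbf x>\mathbf 0$ are the KKT points of the problem of minimizing the *barrier function* $f(\mathbf x;\rho)=f(\mathbf x)-\rho\sum_i\log x_i$ subject to $\mathbf h(\mathbf x)=\mathbf 0$.

Given $\mathbf x,\mathbf z>\mathbf 0$ and an approximation $\mathbf B$ to $\nabla^2_{\mathbf x}\mathcal L(\mathbf w)$, the search direction solves

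$$\mathbf J\,\delta\mathbf w=-\mathbf F(\mathbf w;\rho),\qquad \mathbf J=\begin{pmatrix}\mathbf B&-\nabla\mathbf h&-\mathbf I\\ \nabla\mathbf h^T&\mathbf 0&\mathbf 0\\ \mathbf Z&\mathbf 0&\mathbf X\end{pmatrix}. \tag{1}$$

Put $\mathbf N=\mathbf B+\mathbf X^{-1}\mathbf Z$, $\hat{\mathbf y}=\mathbf y+\delta\mathbf y$ and $\hat{\mathbf z}=\mathbf z+\delta\mathbf z$. Eliminating $\delta\mathbf z$ gives $\mathbf N\delta\mathbf x-\nabla\mathbf h\,\hat{\mathbf y}=-\nabla f(\mathbf x;\rho)$ and $\nabla\mathbf h^T\delta\mathbf x=-\mathbf h$. The slope of the barrier function is therefore

$$s:=\langle\nabla f(\mathbf x;\rho),\delta\mathbf x\rangle=-\langle\delta\mathbf x,\mathbf N\delta\mathbf x\rangle-\langle\hat{\mathbf y},\mathbf h\rangle. \tag{2}$$

We decompose $\delta\mathbf x=\mathbf u+\mathbf v$, with $\mathbf u$ in the null space of $\nabla\mathbf h^T$ and $\mathbf v$ orthogonal to that space.

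The following assumptions concern the iterates produced for one fixed $\rho>0$.

- **(H1)** $f$ and $\mathbf h$ are of class $C^2$.
- **(H2)** $\|\mathbf B^{(k)}\|\le\beta_1$ and $\|\mathbf N^{(k)}\|\le\beta_1$ for some constant $\beta_1$.
- **(H3)** For some $\beta_2>0$, $\langle\mathbf p,\mathbf B^{(k)}\mathbf p\rangle\ge\beta_2\|\mathbf p\|^2$ whenever $\nabla\mathbf h(\mathbf x^{(k)})^T\mathbf p=\mathbf 0$.
- **(H4)** The closure $\Omega$ of $\{\mathbf x^{(k)}\}$ is bounded, and $\nabla\mathbf h$ has full column rank on $\Omega$.

Assumptions (H1)–(H3) are (A1)–(A3) of [10], including the stipulation made there that assumptions on $\mathbf B$ also apply to $\mathbf N$. Assumption (H4) combines the boundedness hypothesis of [10, Theorem 2] with part of its standing assumption (A5). The bound on $\mathbf N$ is a real restriction, since line search methods of this type can otherwise stall at the boundary, as Wächter and Biegler [12] showed.

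## 3 Algorithm formulation

The method is that of [10], apart from formulas (6) and (9) below.

> **Algorithm 1** (Amended switching PDIP algorithm)
>
> Choose $\epsilon_h,\epsilon_d,\zeta,\theta,c_1\in(0,1)$, $\;c_2,c_3\in(0,\frac12)$, $\;\eta,\epsilon_0>0$, $\;\delta\ge0$, $\;\beta\ge1$ and $0<\mu_1\le1\le\mu_2$.
>
> Start from $\mathbf w$ with $\mathbf x,\mathbf z>\mathbf 0$, and from $\sigma\ge0$, $\rho>0$.
>
> 1. Choose $\mathbf B$ and solve (1).
> 2. Choose the merit function $t\in\{1,2,3\}$ and the penalty parameter $\bar\sigma$ (Section 4).
> 3. Find $\alpha_x,\alpha_z$ (Section 5) and set $\bar{\mathbf w}=(\mathbf x+\alpha_x\delta\mathbf x,\ \mathbf y+\alpha_z\delta\mathbf y,\ \mathbf z+\alpha_z\delta\mathbf z)$.
> 4. Repeat Steps 1–3 until the inner criterion holds. Then stop if the outer criterion holds, and otherwise reduce $\rho$ and return to Step 1 (Section 6).

## 4 Merit functions and penalty parameter

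### 4.1 The merit functions

Let $P(\mathbf x)=\|\mathbf h(\mathbf x)\|_\infty$. The merit functions and their predicted decreases are

$$\begin{aligned}
\Phi_1(\mathbf x;\sigma)&=f(\mathbf x;\rho)+\sigma P(\mathbf x), & \phi_1&=\bar\sigma P-\langle\hat{\mathbf y},\mathbf h\rangle,\\
\Phi_2(\mathbf x;\sigma)&=f(\mathbf x;\rho)+\tfrac12\sigma\|\mathbf h(\mathbf x)\|^2, & \phi_2&=\bar\sigma\|\mathbf h\|^2-s,\\
\Phi_3(\mathbf w)&=\tfrac12\|\mathbf F(\mathbf w;\rho)\|^2, & \phi_3&=\|\mathbf F(\mathbf w;\rho)\|^2 .
\end{aligned}$$

The first goes back to Pshenichnyi [9]. The second was used for PDIP by Akrotirianakis and Rustem [1], and the third by El-Bakry et al. [3]. The factor $\frac12$ in $\Phi_2$ is the one implied by [10, (9)–(10)].

Let $\Delta\Phi_t(\alpha)$ be the change in $\Phi_t$ from $\mathbf w$ to $\mathbf w+\alpha\delta\mathbf w$, with penalty parameter $\bar\sigma$ at both points. The *Armijo condition* for the active merit function is

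$$\Delta\Phi_t(\alpha)\le-\alpha c_t\phi_t. \tag{3}$$

### 4.2 Merit function switches

The switches of [10], which have a counterpart for sequential quadratic programming (SQP) in [11], use

$$\tau=r\|\delta\mathbf x\|^2,\qquad 0<r\le\tilde r=\frac{\langle\mathbf u,\mathbf N\mathbf u\rangle\,\|\delta\mathbf x\|^2}{2\|\mathbf u\|^4}. \tag{4}$$

When $\mathbf u=\mathbf 0$ we take $\tilde r=\infty$. They select $t$ and a value $\sigma'\ge\sigma$ as follows.

- **(a)** If $\tau+s\le0$, then $t=2$ and $\sigma'=\sigma$.
- **(b)** If $\tau+s>0$ and $\|\delta\mathbf x\|>\epsilon_d$, then $t=1$ and $\sigma'=\max\{\sigma,\ \beta\|\hat{\mathbf y}\|_1+\vartheta+\delta\}$.
- **(c)** If $\tau+s>0$, $\|\delta\mathbf x\|\le\epsilon_d$ and $\|\mathbf h\|^2\le\epsilon_h$, then $t=3$ and $\sigma'=\sigma$.
- **(d)** Otherwise $t=2$. With $q=(\tau+s)/\|\mathbf h\|^2$, we set $\sigma'=\sigma$ if $q\le\sigma$, and $\sigma'=\max\{q,\sigma+\delta\}$ if $q>\sigma$.

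In (b),

$$\vartheta=\begin{cases}\dfrac{\tau-\langle\delta\mathbf x,\mathbf N\delta\mathbf x\rangle}{\sqrt{\epsilon_h}\,P}&\text{if }\|\mathbf h\|^2>\epsilon_h\text{ and }\langle\delta\mathbf x,\mathbf N\delta\mathbf x\rangle<0,\\[2mm] 0&\text{otherwise.}\end{cases}\tag{5}$$

In [10] the new penalty parameter is $\sigma'$. Our **first amendment** keeps $\bar\sigma=\sigma'$ when $\mathbf h=\mathbf 0$, and otherwise sets

$$\bar\sigma=\max\left\{\sigma',\ \frac{\tau+s+|\langle\hat{\mathbf y},\mathbf h\rangle|}{(1-c_1)P}\right\}. \tag{6}$$

This is a variant of the usual penalty rule in line search SQP; see Nocedal and Wright [6, Section 18.3]. We need one more assumption.

- **(H5)** All $r^{(k)}$ lie in an interval $[r_{\min},r_{\max}]\subset(0,\infty)$, and $\mathbf B^{(k)}=\nabla_{\mathbf x}^2\mathcal L(\mathbf w^{(k)})$ whenever $t=3$.

**Remark 4.1** *Both parts of (H5) are implicit in [10]. Corollary 8.1 and Lemma 16 there treat $r$ as a constant, and Section 4.3 there computes the slope of $\Phi_3$ from the exact Newton system. By (H3), the choice $r=\min\{1,\tilde r\}$ always satisfies the first part.*

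## 5 Line search procedure

Let $\hat\alpha$ be the largest $\alpha\le1$ such that $\mathbf x+\alpha\delta\mathbf x\ge(1-\zeta)\mathbf x$ and, when $t=3$, also $\mathbf z+\alpha\delta\mathbf z\ge(1-\zeta)\mathbf z$. The primal stepsize $\alpha_x$ is the first acceptable number among $\hat\alpha,\theta\hat\alpha,\theta^2\hat\alpha,\dots$

If $t=3$, then $\alpha_z=\alpha_x$. If $t\ne3$, then $\alpha_z$ is the largest $\alpha\in[0,1]$ such that

$$\min\{\tfrac12\mu_1\rho,\ \bar x_iz_i\}\le\bar x_i(z_i+\alpha\,\delta z_i)\le\max\{2\mu_2\rho,\ \bar x_iz_i\},\qquad i=1,\dots,n. \tag{7}$$

These box constraints come from Yamashita [13] and Akrotirianakis and Rustem [1].

### 5.1 Step acceptance

In [10] a step is acceptable if it satisfies (3) and

$$\Delta\Phi_2(\alpha)\le0. \tag{8}$$

The lemmas that justify (8), namely [10, Lemmas 9 and 11], treat the cases $\mathbf h=\mathbf 0$ and $\|\mathbf h\|^2>\epsilon_h$. In the range between them the method can fail. Leyffer [5] found a comparable failure, with a different cause, in another penalty interior point method.

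**Proposition 1 (Failure of the original line search)**
*Apply the algorithm of [10], which uses $\bar\sigma=\sigma'$ and (8), to $f(x)=2x$, $h(x)=x-1$, with $\rho=1$, $B=0$ and $y^{(0)}=z^{(0)}=1$.*

1. *For any choice of parameters, no step is acceptable if $x^{(0)}<1$ is close enough to $1$.*
2. *Let $\theta=\frac14$ and $\sigma^{(0)}\ge\max\{4,\,2/\epsilon_d,\,2/\sqrt{\epsilon_h}\}$. For a suitable $x^{(0)}$, every line search terminates and the hypotheses of [10, Theorem 2] hold, but the iterates converge to an infeasible point.*

**Proof :** Suppose that $y=z=1$, $\frac12<x<1$ and $1-x\le\min\{\epsilon_d,\sqrt{\epsilon_h}\}$. Then $\delta\mathbf w=(1-x,0,0)$, $\hat\alpha=1$ and $s=(2-1/x)(1-x)>0$. Case (c) applies whatever the value of $r$, so $\sigma$ does not change. Since $\Phi_3=(1-x)^2$, condition (3) holds for all $\alpha\in(0,1]$. Acceptance thus depends only on

$$\Phi_2(x)=2x-\log x+\tfrac12\sigma(1-x)^2 .$$

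This function is strictly convex and $\Phi_2'(1)=1$, which proves the first claim.

For the second, note that $\Phi_2'(1-1/\sigma)<0$, so the minimizer $\xi$ of $\Phi_2$ lies in $(1-1/\sigma,1)$. Define

$$a_k=4^{-k-1},\qquad p_k=\prod_{i\ge k}(1-a_i),\qquad x^{(k)}=1-\frac{1-\xi}{p_k}.$$

We have $a_k<1-p_k\le\frac43a_k$. Hence $0<1-x^{(k)}\le3/(2\sigma)$, and the preceding paragraph applies at each $x^{(k)}$. Moreover $x^{(k+1)}=x^{(k)}+a_k\delta x^{(k)}$, and the gap $\lambda=\xi-x^{(k)}$ equals $(1-p_k)\delta x^{(k)}$.

The step $a_k$ lands between $x^{(k)}$ and $\xi$, so it satisfies (8). Every earlier trial step is at least $4a_k$ and lands at or beyond $\xi+2\lambda$. Such a step is rejected, because $\sigma\le\Phi_2''\le\sigma+4$ on $[\frac12,\infty)$ gives

$$\Phi_2(\xi+2\lambda)-\Phi_2(\xi)\ge2\sigma\lambda^2>\tfrac12(\sigma+4)\lambda^2\ge\Phi_2(x^{(k)})-\Phi_2(\xi).$$

So the algorithm generates exactly the points $(x^{(k)},1,1)$. They tend to $(\xi,1,1)$, and $h(\xi)\ne0$.

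It remains to check the hypotheses of [10]. The data are linear, $B$ is the exact Hessian, $N=1/x\le2$ and $\nabla h=1$. The null space is trivial, and the solution of (NLP) is strictly complementary. The level sets of $\Phi_1$ and $\Phi_2$ in $(0,\infty)$ are compact. So is the level set of $\Phi_3$ through $\mathbf w^{(0)}$: on it $\|\mathbf F\|\le\frac38\sqrt2<1$, and $x=1+F_2$, $z=(1+F_3)/x$, $y=2-z-F_1$. □

If $\eta<1-\xi$, this run never meets the inner criterion of Section 6 either.

The obstacle is that a quadratic penalty function is not exact: its values can fall below its value at the solution. Our **second amendment** monitors the exact penalty function instead, as in Pshenichnyi [9] and Han [4]. From now on a step is *acceptable* if it satisfies (3) and, in place of (8),

$$\Delta\Phi_1(\alpha)\le-\tfrac12\alpha\tau. \tag{9}$$

## 6 Barrier parameter and convergence criteria

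As in [10], the inner and outer criteria are, respectively,

$$\|\mathbf F(\mathbf w;\rho)\|\le\eta\rho\qquad\text{and}\qquad\|\mathbf F(\mathbf w;0)\|\le\epsilon_0(1+\|\mathbf w\|). \tag{10}$$

Any barrier update with $0<\rho^{(l)}\to0$ may be used. The rule of [10, Algorithm 4] qualifies, since it gives $0<\rho^{(l+1)}\le0.95\rho^{(l)}$.

## 7 Global convergence

The plan is classical: bound the penalty parameter, bound the stepsize from below, and sum the decreases of an exact penalty function. A recent account for equality constrained SQP is given by Berahas et al. [2, Section 2]. That account, like [10, Lemma 2] and its source Powell and Yuan [8], splits into cases according to the ratio $\|\mathbf v\|/\|\mathbf u\|$. Inequality (11) makes such a split unnecessary.

In Sections 7.1 and 7.2, $\rho$ is fixed, (H1)–(H5) hold, and Steps 1–3 of Algorithm 1 are repeated with no stopping test. The two lemmas apply to all iterates produced. We do not presuppose that there are infinitely many.

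### 7.1 Properties of the iterates

**Lemma 1 (Bounds)**
*The vectors $\mathbf x,\mathbf z$ stay in a compact subset of the open positive orthant. The quantities $\mathbf J^{-1}$, $\mathbf y$, $\hat{\mathbf y}$, $\delta\mathbf w$ and $\sigma$ are bounded, and*

$$\tau+s\le CP. \tag{11}$$

**Proof :** *The variables $\mathbf x$ and $\mathbf z$.* Let $R$ bound all components of the primal iterates. If $t\ne3$, then (7) gives $\bar z_i\ge\min\{z_i,\ \mu_1\rho/(2R)\}$. If $t=3$, then $|\delta x_i|<1$, and the last row of (1) reads $x_i\delta z_i=\rho-z_i(x_i+\delta x_i)$. So $z_i$ can decrease only when $z_i>\rho/(R+1)$, and in that case $\bar z_i\ge(1-\zeta)z_i$. Hence $z_i$ is bounded away from zero. By (H2), $z_i/x_i\le2\beta_1$. This bounds $z_i$ from above and $x_i$ away from zero.

*The direction.* Consider all triples $(\mathbf x,\mathbf z,\mathbf B)$ such that $\mathbf x\in\Omega$, $\mathbf z$ obeys the bounds just found, $\|\mathbf B\|\le\beta_1$, and the inequality in (H3) holds. They form a compact set, because the projector onto the null space of $\nabla\mathbf h^T$ is continuous on $\Omega$.

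On this set $\mathbf J$ is nonsingular. Indeed, $\mathbf J(\mathbf p_1,\mathbf p_2,\mathbf p_3)=\mathbf 0$ implies $\nabla\mathbf h^T\mathbf p_1=\mathbf 0$ and $\mathbf N\mathbf p_1=\nabla\mathbf h\,\mathbf p_2$. Then $\langle\mathbf p_1,\mathbf N\mathbf p_1\rangle=0$, and $\mathbf p_1,\mathbf p_2,\mathbf p_3$ vanish in turn. By compactness, $\mathbf J^{-1}$ is bounded.

System (1) can be rewritten as $\mathbf J(\delta\mathbf x,\hat{\mathbf y},\delta\mathbf z)=-\mathbf F(\mathbf x,\mathbf 0,\mathbf z;\rho)$, so $\delta\mathbf x$, $\hat{\mathbf y}$ and $\delta\mathbf z$ are bounded. Since $\bar{\mathbf y}$ is a convex combination of $\mathbf y$ and $\hat{\mathbf y}$, the vectors $\mathbf y$ and $\delta\mathbf y$ are bounded too.

*Inequality (11).* The vectors $\mathbf u,\mathbf v$ are bounded, and $\mathbf v=-\nabla\mathbf h(\nabla\mathbf h^T\nabla\mathbf h)^{-1}\mathbf h$ satisfies $\|\mathbf v\|\le CP$. Hence (2) gives

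$$s\le-\langle\mathbf u,\mathbf N\mathbf u\rangle+CP.$$

From (4) and $\|\delta\mathbf x\|^2=\|\mathbf u\|^2+\|\mathbf v\|^2$ we obtain

$$\tau=r\|\mathbf u\|^2+r\|\mathbf v\|^2\le\tfrac12\langle\mathbf u,\mathbf N\mathbf u\rangle+(\tfrac12\beta_1+r_{\max})\|\mathbf v\|^2\le\tfrac12\langle\mathbf u,\mathbf N\mathbf u\rangle+CP.$$

Adding the two estimates proves (11), since $\langle\mathbf u,\mathbf N\mathbf u\rangle\ge0$.

*The penalty parameter.* Whenever $\sigma$ increases, its new value is at most $\beta\|\hat{\mathbf y}\|_1+\vartheta+\delta$, or $q+\delta$, or the quotient in (6). The first two are bounded, because the fractions defining $\vartheta$ and $q$ are used only when $\|\mathbf h\|^2>\epsilon_h$. The third is bounded by (11). □

### 7.2 Properties of the switches

**Lemma 2 (A uniform stepsize)**
*Every line search terminates, and there is $a\in(0,1)$ such that $\alpha_x^{(k)}\ge a$ for all $k$.*

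**Proof :** By Lemma 1, $\hat\alpha$ is bounded away from zero. For $\alpha\le\hat\alpha$ the trial points stay in a fixed compact convex set on which $\mathbf x>\mathbf 0$. It suffices to find $\alpha_0>0$, independent of $k$, such that every $\alpha\le\min\{\alpha_0,\hat\alpha\}$ is acceptable, for then $\alpha_x\ge\min\{\hat\alpha,\theta\alpha_0\}$.

Taylor's theorem, together with $\nabla\mathbf h^T\delta\mathbf x=-\mathbf h$ and $\|\delta\mathbf x\|^2\le\tau/r_{\min}$, gives

$$\Delta\Phi_1(\alpha)\le\alpha(s-\bar\sigma P)+C\alpha^2\tau,\qquad \Delta\Phi_2(\alpha)\le-\alpha\phi_2+C\alpha^2\tau. \tag{12}$$

For the first estimate we used $P(\mathbf x+\alpha\delta\mathbf x)\le(1-\alpha)P(\mathbf x)+C\alpha^2\tau$.

*Condition (9), and condition (3) for $t=1$.* By (6), or by (11) if $\mathbf h=\mathbf 0$,

$$s-\bar\sigma P\le-\tau-c_1\bar\sigma P-|\langle\hat{\mathbf y},\mathbf h\rangle|\le-\tau-c_1|\phi_1|.$$

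When $C\alpha\le\frac12$, (12) therefore gives $\Delta\Phi_1(\alpha)\le-\alpha(\frac12\tau+c_1|\phi_1|)$, which implies both conditions.

*Condition (3) for $t=2$.* Cases (a) and (d) ensure that $\phi_2\ge\tau$. So (12) gives (3) when $C\alpha\le1-c_2$.

*Condition (3) for $t=3$.* Write $\mathbf F$ for $\mathbf F(\cdot\,;\rho)$. By (H5), $\mathbf J=\mathbf F'(\mathbf w)$, so

$$\mathbf F(\mathbf w+\alpha\delta\mathbf w)-(1-\alpha)\mathbf F(\mathbf w)=\alpha\int_0^1\big(\mathbf F'(\mathbf w+\lambda\alpha\delta\mathbf w)-\mathbf F'(\mathbf w)\big)\delta\mathbf w\,d\lambda .$$

Here $\mathbf F'$ is uniformly continuous on bounded sets, $\delta\mathbf w$ is bounded, and $\|\delta\mathbf w\|\le C\|\mathbf F(\mathbf w)\|$. For $\alpha$ below a threshold independent of $k$, the right side thus has norm at most $(1-2c_3)\alpha\|\mathbf F(\mathbf w)\|$. Then $\|\mathbf F(\mathbf w+\alpha\delta\mathbf w)\|\le(1-2c_3\alpha)\|\mathbf F(\mathbf w)\|$, and squaring gives (3). □

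### 7.3 Convergence of the inner and outer iterations

**Theorem 1 (Inner iterations)**
*Fix $\rho>0$ and repeat Steps 1–3 of Algorithm 1, with the amendments (6) and (9). Under (H1)–(H5), the sequence $\{\mathbf w^{(k)}\}$ is well defined and bounded, and*

$$\sum_{k=0}^\infty\|\mathbf F(\mathbf w^{(k)};\rho)\|^2<\infty .$$

*Every accumulation point is a KKT point of the barrier problem. If $\mathbf B^{(k)}=\nabla^2_{\mathbf x}\mathcal L(\mathbf w^{(k)})$ for all $k$, the whole sequence converges.*

**Proof :** By Lemmas 1 and 2, the sequence is infinite and bounded, and so is $V_k=\Phi_1(\mathbf x^{(k)};\sigma^{(k)})$. Condition (9) gives

$$\tfrac12a\,r_{\min}\|\delta\mathbf x^{(k)}\|^2\le V_k-V_{k+1}+C(\sigma^{(k+1)}-\sigma^{(k)}).$$

The right side telescopes, so

$$\sum_k\|\delta\mathbf x^{(k)}\|^2<\infty. \tag{13}$$

Next, (1) is equivalent to

$$\mathbf F(\mathbf x,\hat{\mathbf y},\hat{\mathbf z};\rho)=-(\mathbf B\delta\mathbf x,\ \nabla\mathbf h^T\delta\mathbf x,\ \mathbf Z\delta\mathbf x). \tag{14}$$

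The map $\mathbf F$ is affine in $(\mathbf y,\mathbf z)$ and Lipschitz on bounded sets. Updating first the multipliers and then $\mathbf x$, we obtain

$$\|\mathbf F(\bar{\mathbf w};\rho)\|\le(1-\alpha_z)\|\mathbf F(\mathbf w;\rho)\|+C\|\delta\mathbf x\|. \tag{15}$$

By (13) and the last block of (14), $\bar x_i\hat z_i\to\rho$. For large $k$, (7) therefore gives $\alpha_z=1$ when $t\ne3$, while $\alpha_z=\alpha_x\ge a$ when $t=3$. In both cases (15) and convexity of the square give

$$\|\mathbf F(\bar{\mathbf w};\rho)\|^2\le(1-a)\|\mathbf F(\mathbf w;\rho)\|^2+\frac{C^2}{a}\|\delta\mathbf x\|^2 .$$

Summing and using (13) proves square summability. Every accumulation point is thus a zero of $\mathbf F(\cdot\,;\rho)$, and it has $\mathbf x,\mathbf z>\mathbf 0$ by Lemma 1.

Finally, suppose that all Hessians are exact, and let $\mathbf w^*$ be an accumulation point. The bound on $\mathbf J^{-1}$ makes $\mathbf F'(\mathbf w^*)$ nonsingular, so $\mathbf w^*$ is an isolated zero. Also $\|\bar{\mathbf w}-\mathbf w\|\le C\|\mathbf F(\mathbf w;\rho)\|\to0$. We conclude by an argument of Ostrowski [7]. If the sequence did not converge to $\mathbf w^*$, it would visit every small spherical shell around $\mathbf w^*$ infinitely often. Each such shell would contain a zero, contradicting isolation. □

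**Remark 7.1** *The proof of [10, Theorem 2] works with a convergent subsequence. The statement about accumulation points is therefore the conclusion sought there.*

The next theorem does not depend on how its points are generated, so it needs neither amendment. It contains [10, Theorem 3] and the accompanying boundedness of the multipliers.

**Theorem 2 (Outer iterations)**
*Let $f,\mathbf h$ be of class $C^1$ and let $0<\rho^{(l)}\to0$. Suppose that $\mathbf x^{(l)},\mathbf z^{(l)}\ge\mathbf 0$ and $\|\mathbf F(\mathbf w^{(l)};\rho^{(l)})\|\le\eta\rho^{(l)}$. Then $\mathbf F(\mathbf w^{(l)};0)\to\mathbf 0$, and every accumulation point of $\{\mathbf w^{(l)}\}$ is a KKT point of (NLP).*

*Suppose further that $\{\mathbf x^{(l)}\}$ is bounded and that, at each of its accumulation points $\mathbf x^*$, the matrix $[\nabla\mathbf h(\mathbf x^*),\ \mathbf e_i:x_i^*=0]$ has independent columns. Then $\{\mathbf w^{(l)}\}$ is bounded, so accumulation points exist.*

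**Proof :** We have $\|\mathbf F(\mathbf w^{(l)};0)\|\le(\eta+\sqrt n)\rho^{(l)}\to0$, and the first part follows by continuity.

For the second part, take any subsequence and refine it so that $\mathbf x^{(l)}\to\mathbf x^*$. Let $I=\{i:x_i^*=0\}$. Since $x_i^{(l)}z_i^{(l)}\to0$, we have $z_i^{(l)}\to0$ for $i\notin I$. Hence

$$[\nabla\mathbf h(\mathbf x^{(l)}),\ \mathbf e_i:i\in I]\begin{pmatrix}\mathbf y^{(l)}\\ \mathbf z^{(l)}_I\end{pmatrix}\to\nabla f(\mathbf x^*).$$

The matrices converge to one of full column rank, so the multipliers converge. Thus every subsequence of $\{\mathbf w^{(l)}\}$ has a convergent subsequence. □

**Corollary 7.1**
*If (H1)–(H5) hold for each value of $\rho$, with constants that may depend on $\rho$, then Algorithm 1 meets the outer criterion in (10) after finitely many iterations.*

**Proof :** Each inner loop is finite by Theorem 1. If there were infinitely many inner loops, Theorem 2 would give $\mathbf F(\mathbf w^{(l)};0)\to\mathbf 0$, and the outer criterion would be met. □

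## 8 Conclusions

The outer convergence theorem of [10] holds as stated. The inner theorem does not, because monotone decrease of the quadratic penalty function can block the path to the solution. With the amendments (6) and (9), and under (H1)–(H5), convergence follows from one bound on the iterates, one uniform stepsize and one recursion for the residual, whatever the switching pattern. We make no claim about local convergence rates. In particular, we have not shown that (9) accepts unit steps near a solution.
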